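\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Exactly distribution free testing for regression.\\ Characterisation of the parametric models which admit it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed regression empirical processes, such as that of Khmaladze \cite{K}, are distribution free in the limit. We find when such a process has a version which is distribution free in every finite sample and differs from it by $o_P(1)$. The errors need only be independent and centred, with responses bounded by $B_n$. An exact version exists if and only if $B_n=o(\sqrt n)$ and the process ignores a certain algebraic tangent space of the model. For models rational in the parameter this is, at almost every parameter value, the usual tangent space, so exactness costs no local power. An analytic model is either rational in finitely many functions of the parameter or, for almost all covariates, admits no exactly distribution free statistic except pure noise.
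\end{abstract}

\section{Introduction. An illustrative example with Michaelis--Menten regression}

Given pairs $(X_i,Y_i)_{i=1}^n$, consider the hypothesis that
$$Y_i=m_\theta(X_i)+\epsilon_i\quad\text{for some }\theta\in\Theta\subset\R^d .$$
Khmaladze \cite{K} applies a unitary operator to the residuals and obtains a partial sum process with two properties. Its limit distribution does not depend on the regression family, the covariates or the law of the errors, and it keeps all the information about local alternatives. For linear regression with normal errors the transformed residuals have a standard distribution at every $n$. In general the first property is only asymptotic.

We ask when it can hold for every $n$ without sacrificing the second. Let the covariates take values in a Borel subset $\mathcal X$ of a Euclidean space. Let $m_\theta(x)$ be bounded, Borel in $x$ and continuous in $\theta$. Fix a non-decreasing sequence $B_n>\sup|m|$, and consider the hypothesis
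\begin{quote}
$H_n$: given the covariates, the $Y_i$ are independent, $|Y_i|\le B_n$, and $EY_i=m_\theta(X_i)$ for some $\theta$.
\end{quote}
The covariates are arbitrary. Each error may have its own distribution, which may be skewed or discrete. A statistic, possibly using auxiliary random numbers, is \emph{exactly distribution free} if its distribution given the covariates is the same throughout $H_n$.

The idea can be seen on the model $m_\theta(x)=\theta_1x/(\theta_2+x)$. Here $xm_\theta+\theta_2m_\theta-\theta_1x=0$, so the determinant
$$R(y_1,y_2,y_3)=\det\big[\,x_iy_i,\ y_i,\ x_i\,\big]_{i=1,2,3}$$
vanishes at the means of any three responses. It is affine in each $y_i$, so $ER(Y_1,Y_2,Y_3)=0$ under $H_n$. Split the sample into $N$ triples, let $g_b$ be the value of $R/\sqrt N$ on the $b$-th triple, and put $S=\sum g_b$. By independence,
\begin{equation}\label{idea}
\alpha+\sum_b g_b\,\chi(S-g_b)
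\end{equation}
has expectation exactly $\alpha$ for every bounded $\chi$. If $\sum g_b^2$ is close to 1, then \eqref{idea} is close to $\alpha+S\chi(S)-\chi'(S)$. Solving Stein's equation makes this a smoothed indicator of a critical region of normal probability $\alpha$.

The usual conclusion is that the test based on $S$ has size close to $\alpha$. We propose instead to take \eqref{idea} itself as the probability of rejection, so that the size is exactly $\alpha$. Three things must then be done. The expression has to be kept in $[0,1]$ for all data. A whole process has to be treated, rather than one test. And enough identities like $R$ have to be found to recover all the information.

The outcome is a necessary and sufficient condition for a process to have an exactly distribution free version (Theorem \ref{main}), and a classification of models (Theorem \ref{class}). For linear regression, and for the model above, nothing is lost at any regular parameter value. The same holds at almost every parameter value for all models rational in $\theta$. Logistic regression loses nothing in this sense if the covariates are integers, but has no non-trivial exact test if they are continuous.

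Finite-sample inference in regression has mostly relied on invariance. Permutation tests for linear models with exchangeable errors are given in \cite{LB,WWW,LZZ}. Hypotheses about means alone lack the invariance such tests need, cf.\ \cite{DZ}. Without some restriction on the tails they cannot be tested at all \cite{BS}. For bounded data, conservative tests are known for linear regression \cite{GS}, and conservative but asymptotically efficient ones for a single mean \cite{RW}. Tests of exactly constant size for exponential families with polynomial constraints go back to \cite{Wij,Lin}. That quantal response models can be complete, and so have no such tests, is shown in \cite{MS}. We know of no earlier exact goodness of fit process under $H_n$, and of no characterisation of the models which have one.

Several ingredients are borrowed. Expression \eqref{idea} is the leave-one-out sum of Stein \cite{St}, and we solve his equation as in \cite{Bar}. Hoeffding \cite{H77} described the unbiased estimators of zero under moment constraints by sums of this form. A related use of a pathwise proof of the central limit theorem is the hedging argument in \cite{SV}. Polynomial constraints are tested asymptotically by $U$-statistics in \cite{SDL}.

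Section \ref{sU} makes a studentised $U$-statistic exactly normal. Section \ref{sG} treats general parametric regression, and Section \ref{sR} classifies the models. Section \ref{sP} discusses power.

\section{Exact normalisation of $U$-statistics}\label{sU}

Let $W_1,\dots,W_n$ be observations, let $e(\cdot)\ge1$ be a function, and put $e_i=e(W_i)$. Let $g$ be a symmetric kernel of degree $r$, with values in $\R^J$, such that
\begin{equation}\label{env}
|g(w_1,\dots,w_r)|\le M\,e(w_1)\cdots e(w_r).
\end{equation}
For each set $s$ of $r$ indices put $g_s=\sqrt n\binom nr^{-1}g(W_i,\,i\in s)$, and let
$$S=\sum_sg_s,\qquad D_i=\sum_{s\ni i}g_s,\qquad V=\sum_iD_iD_i^T,\qquad \bar e=\frac1n\sum_ie_i^2 .$$
If $V$ is positive definite, let $A=A(V)$ be the inverse of its lower triangular Cholesky factor. Then $AVA^T=I$, and $Z=AS$ is the studentised statistic.

\begin{prop}\label{U}
Given $r$, $J$, $M\ge1$ and $0<\delta<1$, there is $\beta>0$ such that for every $n$ and every kernel satisfying \eqref{env} there is a randomised statistic $\tilde Z$ with the following properties.

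(i) If the $W_i$ are independent, $\max e_i\le\beta\sqrt n$ almost surely, and $Eg_s=0$ for all $s$, then $\tilde Z$ is exactly standard normal in $\R^J$.

(ii) For any data with $\max e_i\le\beta\sqrt n$, $\bar e\le M$ and $V\ge I/M$, with probability at least $1-\delta$ over the randomisation,
$$|\tilde Z-Z|\le\delta\quad\text{or}\quad \min(|\tilde Z|,|Z|)\ge M .$$

(iii) Given any data, the distribution of $\tilde Z$ is absolutely continuous.
\end{prop}

For the proof, let $G$ be standard normal in $\R^J$. Take a smooth partition of unity $f_0,\dots,f_N$ in which $f_0$ vanishes on the ball $|z|\le M$ and $f_1,\dots,f_N$ have compact supports of diameter at most $\delta$. We may assume that all $\gamma_k=Ef_k(G)$ are positive. The constants below depend only on $r,J,M,\delta$. We take $\beta$ small, and suppose that $\max e_i\le\beta\sqrt n$. On other data let $\tilde Z$ be an independent normal vector.

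Fix $k\ge1$. The function
$$\chi(z)=\int_0^1E\,\nabla f_k\big(uz+\sqrt{1-u^2}\,G\big)\,du$$
is the gradient of the Ornstein--Uhlenbeck solution of Stein's equation, so that
\begin{equation}\label{stein}
\langle z,\chi(z)\rangle-\operatorname{div}\chi(z)=f_k(z)-\gamma_k .
\end{equation}
The integrand and its derivatives vanish unless $u|z|\le C+|G|$. Hence $\chi$ and its first two derivatives are $O(1/(1+|z|))$.

Let $\zeta(V,\bar e)\in[0,1]$ be a Lipschitz function which equals 1 if $V\ge I/M$ and $\bar e\le M$, and vanishes unless $V\ge I/(2M)$ and $\bar e\le2M$. Put
$$\Psi(S,V,\bar e)=\zeta(V,\bar e)\,A(V)^T\chi\big(A(V)S\big),$$
with $\Psi=0$ where $\zeta=0$. For bounded $V$, the first two derivatives of $\Psi$ in $S$ are bounded. Also, $\Psi$ is Lipschitz in $(V,\bar e)$ uniformly in $S$, because $|z|\,|\nabla\chi(z)|$ is bounded.

Let $S^s,V^s,\bar e^s$ be computed with every term involving an observation from $s$ deleted, and with the normalising constants unchanged. Define
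$$N_k=\sum_s\big\langle g_s,\Psi(S^s,V^s,\bar e^s)\big\rangle .$$
Under the conditions of (i), the two factors in each term are independent, and so $EN_k=0$. The main step is to show that for all data under consideration
\begin{equation}\label{path}
N_k=\zeta(V,\bar e)\,\big(f_k(Z)-\gamma_k\big)+O(\beta).
\end{equation}

If $\bar e>2M+1$, then all $\bar e^s\ge\bar e-r\beta^2>2M$, so $N_k=0$ and $\zeta=0$. Otherwise $\sum e_i\le Cn$, and \eqref{env} gives
$$\sum_{s\ni i}|g_s|\le Ce_in^{-1/2},\qquad \sum_{s\ni i,j}|g_s|\le Ce_ie_jn^{-3/2}\quad(i\ne j).$$
In particular $V$ and all $V^s$ are bounded. Write $e_s=\sum_{i\in s}e_i$. Deleting $s$ changes each $D_j$, $j\notin s$, by at most $Ce_je_sn^{-3/2}$. Therefore
$$S-S^s=\sum_{i\in s}D_i+O(e_s^2n^{-3/2}),\qquad \|V-V^s\|+|\bar e-\bar e^s|\le Ce_s^2/n ,$$
and $|S-S^s|\le Ce_sn^{-1/2}$. By Taylor's formula, with $\Psi$ and $\partial_S\Psi$ evaluated at $(S,V,\bar e)$,
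$$\Psi(S^s,V^s,\bar e^s)=\Psi-\partial_S\Psi\sum_{i\in s}D_i+O(e_s^2/n).$$
Take the inner product with $g_s$ and sum over $s$. The remainders contribute at most $Cn^{-3/2}\sum e_i^3\le C\beta$. The other terms give
$$\langle S,\Psi\rangle-\sum_i\langle D_i,\partial_S\Psi\,D_i\rangle=\zeta\,\big[\langle Z,\chi(Z)\rangle-\operatorname{tr}\big(\nabla\chi(Z)\,AVA^T\big)\big].$$
Now \eqref{stein} proves \eqref{path}.

Put $N_0=-\sum_{k\ge1}N_k$, which also satisfies \eqref{path}, and let $\pi_k=\gamma_k+(1-\delta)N_k$. These numbers add up to 1. If $\beta$ is small, then
$$\pi_k\ge(1-\delta)\zeta f_k(Z)+\delta\gamma_k-C\beta\ge(1-\delta)\zeta f_k(Z)\ge0 .$$
Choose an index $k$ with probability $\pi_k$, and draw $\tilde Z$ from the density $f_k\varphi/\gamma_k$, where $\varphi$ is the standard normal density. This gives (iii). In case (i) we have $E\pi_k=\gamma_k$, so $\tilde Z$ has density $\sum f_k\varphi=\varphi$. In case (ii) we have $\zeta=1$. With probability at least $1-\delta$ the chosen $f_k$ is then positive at both $Z$ and $\tilde Z$, which proves (ii). \hfill$\square$

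\section{General parametric regression}\label{sG}

Exactness will hold for arbitrary covariates. For asymptotic statements we take the pairs $(X_i,Y_i)$ to be i.i.d.\ with law $P$, and denote the law of $X$ by $F$. Call $P$ a \emph{regular null law} if $Y=m_\theta(X)+\epsilon$, where $E(\epsilon|X)=0$, $E\epsilon^4<\infty$, and $\sigma^2(x)=E(\epsilon^2|X=x)$ is bounded away from 0 and $\infty$.

Let $\mathcal P$ be any set of such laws. Let $w_n(t)$, with $t$ in a compact cube, be a process computed from the data. Assume that under each $P\in\mathcal P$ it converges in distribution, in the uniform norm, to one and the same continuous centred Gaussian process $w\not\equiv0$. Assume also that for each $t$
\begin{equation}\label{lin}
w_n(t)=\frac1{\sqrt n}\sum_{i=1}^nh_t(X_i)\epsilon_i+o_P(1),
\end{equation}
where $h_t\in L_2(F)$ may depend on $P$.

Under the usual regularity conditions the martingale transforms of \cite{STZ,KK} are of this kind. So is the process of \cite[Sec.~3]{K}, provided the reflections which make up its unitary operator have non-degenerate limits. In these examples the $h_t$ are orthogonal to the coordinates of $\dot m_\theta=\partial m_\theta/\partial\theta$. A single asymptotically linear statistic is the case of a process constant in $t$.

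An \emph{exact version} of $w_n$ is a sequence of randomised statistics $\tilde w_n$ such that

a) for every $n$, all covariates and every distribution in $H_n$, the process $\tilde w_n$ has exactly the distribution of $w$;

b) $\sup_t|\tilde w_n(t)-w_n(t)|\to0$ in probability under each $P\in\mathcal P$.

Call a polynomial \emph{multi-affine} if it has degree at most one in each variable. A \emph{relation} at $x=(x_1,\dots,x_r)$ is a multi-affine polynomial $R(y_1,\dots,y_r)$ which vanishes at $m_\theta(x)=(m_\theta(x_i))_{i=1}^r$ for all $\theta\in\Theta$. Let $\T_\theta$ be the set of $\phi\in L_2(F)$ such that, for every $r$ and $F^r$-almost all $x$,
\begin{equation}\label{tang}
\sum_{i=1}^r\partial_iR\big(m_\theta(x)\big)\,\phi(x_i)=0\quad\text{for all relations $R$ at $x$.}
\end{equation}
This is a closed subspace. Differentiating $R(m_\theta(x))=0$ shows that it contains the coordinates of $\dot m_\theta$, whenever these exist and belong to $L_2(F)$.

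We say that a function $\mu$ \emph{violates a relation} if, for some $r$ and for a set of $x$ of positive $F^r$-measure, some relation at $x$ does not vanish at $(\mu(x_i))_{i=1}^r$.

\begin{thm}\label{main}
(i) Suppose that $B_n=o(\sqrt n)$, and that $h_t\perp\T_\theta$ in $L_2(F)$ for all $t$ and all $P\in\mathcal P$. Then $w_n$ has an exact version.

(ii) This version can be chosen so that $\sup_t|\tilde w_n(t)|\to\infty$ in probability under every law with $EY^4<\infty$ whose regression function violates a relation.

(iii) Conversely, suppose that an exact version exists, and that $P\in\mathcal P$ satisfies $|Y|\le B_n$ for some $n$. Then $B_n=o(\sqrt n)$, and $h_t\perp\T_\theta$ for this $P$ and all $t$.
\end{thm}

We prove (i) and (ii) together, in five steps.

\emph{Step 1: two reductions.} Enlarging $B_n$ enlarges $H_n$, so assume that $B_n\ge n^{1/3}$. Then a sample from a regular null law is within $o(1)$, in total variation, of a distribution in $H_n$. To see this, clip $Y$ at $\pm B_n$, and restore its conditional mean by mixing with an atom at one of the endpoints. This changes the law of one pair by at most $CEY^4/B_n^4=o(1/n)$. Hence, under $P\in\mathcal P$, the law of an exactly distribution free statistic is within $o(1)$ of its law under $H_n$.

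Next take a dense sequence $t_1,t_2,\dots$ with $w(t_1)\not\equiv0$. Orthonormalise the variables $w(t_k)$, omitting linearly dependent ones. This gives independent standard normal variables $\Lambda_j(w)$, where each $\Lambda_j$ is a finite linear combination of values. Each $w(t_k)$ is in turn a finite linear combination of the $\Lambda_j(w)$. By continuity, $w=\Gamma(\Lambda_1(w),\Lambda_2(w),\dots)$ for a measurable map $\Gamma$. By \eqref{lin},
$$Z_{n,j}:=\Lambda_j(w_n)=n^{-1/2}\sum_i\ell_j(X_i,Y_i)+o_P(1).$$
The functions $\ell_j$ are orthonormal in $L_2(P)$, and each has the form $h(X)\epsilon$ with $h\perp\T_\theta$.

It is enough to construct a sequence $(\tilde Z_{n,j})_j$ which is i.i.d.\ standard normal under $H_n$ and satisfies $\tilde Z_{n,j}-Z_{n,j}\to0$ in probability for each $j$. Indeed, $\tilde w_n=\Gamma(\tilde Z_n)$ then has property a). The difference $\tilde w_n-w_n$ tends to zero at each $t_k$, and both processes are asymptotically equicontinuous under $P$. This gives b).

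\emph{Step 2: a countable supply of kernels.} The coefficient vectors of the relations at $x\in\mathcal X^r$ form a subspace of $\R^{2^r}$. It is the orthogonal complement of countably many vectors depending measurably on $x$, because $\theta$ may be restricted to a countable dense set. Projecting the coordinate vectors onto it gives $2^r$ relations $R_x$. They span the subspace, and their coefficients are bounded and measurable in $x$.

Consider the kernels $\mathbb I_C(x)R_x(y)$, where $C$ is a box with rational corners. Let $\mathcal D=\{g^1,g^2,\dots\}$ consist of their finite linear combinations with rational coefficients, written as symmetric kernels. Raising the degree of a kernel by adding idle arguments does not change its $U$-statistic.

Each $g\in\mathcal D$ satisfies \eqref{env} with $e=1+|y|$ and some $M$. Being multi-affine, it has expectation zero under $H_n$ on every set of distinct observations. Let $S_n^g$ be $\sqrt n$ times its $U$-statistic. Under a regular null law, Hoeffding's projection \cite{H48} gives
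$$S_n^g=n^{-1/2}\sum_i\ell^g(X_i,Y_i)+O_{L_2}(n^{-1/2}),\qquad \ell^g=h^g(X)\epsilon .$$
Here $h^g$ is bounded and depends linearly on $g$. For $g=\mathbb I_CR_x$ it is determined by
$$\int h^g\phi\,dF=\int_C\sum_i\partial_iR_x\big(m_\theta(x)\big)\phi(x_i)\,dF^r(x).$$
Thus $\phi$ is orthogonal to all $h^g$ precisely when $\phi\in\T_\theta$. The $h^g$ are therefore dense in $\T_\theta^\perp$. Since $\sigma^2$ is bounded, every $\ell_j$ is a limit in $L_2(P)$ of functions $\ell^g$.

\emph{Step 3: the construction.} Let $L=\lfloor n^{1/3}\rfloor$, and set aside the first $L^2$ observations as $L$ groups of size $L$. For two statistics $T,T'$ of a sample of size $L$, let $\Delta(T,T')$ be the average of $\min(1,|T-T'|)$ over the groups. It satisfies the triangle inequality.

Fix an integer $K\ge3$. For $j\le K$ let $\hat g_j$ minimise $\Delta(Z_{L,j},S_L^g)$ over $g\in\{g^1,\dots,g^K\}$. If there is no $\Lambda_j$, put $\hat g_j=0$. Attach to each of the other $n'=n-L^2$ observations a vector $\eta_i$ of $2K$ independent random signs. On these observations use the kernel
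$$(\hat g_1,\dots,\hat g_K,\ g^1,\dots,g^K)^T+\frac1{Kr}\sum_{i\in s}\eta_i ,$$
where $r$ is a common degree for $g^1,\dots,g^K$.

Apply Proposition \ref{U} with $J=2K$, $\delta=1/K$ and $M=M_K$. Choose $M_K$ so large that \eqref{env} holds for every choice of the $\hat g_j$, and that
$$M_K\ge2K^2,\qquad M_K\ge 4(1+K),\qquad \Pr(|G|\ge M_K)\le1/K .$$
Suppose that $1+B_n\le\beta\sqrt{n'}$. Conditioning on the covariates and on the observations set aside, we see that the resulting $\tilde Z$ is exactly standard normal under $H_n$.

Choose $\rho_K$ so that the sets $\{|z|\ge M_K\}$ and $\{z_1\ge\rho_K\}$ have equal normal measure. Then $\rho_K\to\infty$. Apply to $\tilde Z$ a map which preserves the normal measure, sends the first set into the second, and is the identity outside their union. Finally append infinitely many independent normal variables. This is the sequence $\tilde Z_n$.

\emph{Step 4: the choice of $K$.} Let $\ell(W)$ be $r$ times the conditional expectation of the vector kernel given one observation, with the $\hat g_j$ held fixed. The signs ensure that $E\ell\ell^T\ge K^{-2}I$, and the variance bound for $U$-statistics gives $E|\sqrt{n'}D_i-\ell(W_i)|^2=O(1/n)$. Put $\kappa(u)=E\min(1,u|G_1|)$, where $G_1$ is standard normal.

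For fixed $K$ the following statements hold in probability, uniformly over the laws with $EY^4\le K$ and the finitely many choices of the $\hat g_j$.
\begin{itemize}
\item $V-E\ell\ell^T\to0$, and the conditions of Proposition \ref{U}(ii) hold with probability tending to one.
\item Under regular null laws, $S-(n')^{-1/2}\sum\ell(W_i)\to0$.
\item Under regular null laws, $\Delta(S_L^g,S_L^{g'})-\kappa(\|\ell^g-\ell^{g'}\|)\to0$ for all $g,g'\in\{g^1,\dots,g^K\}$.
\end{itemize}
They follow from Chebyshev's inequality and Lyapunov's central limit theorem, since $|\ell|\le C_K(1+|Y|)$. Enlarge $C_K$ so that also $\|V\|\le C_K$ whenever $\bar e\le M_K$.

Now let $K=K_n\to\infty$ so slowly that these three statements remain true, that $1+B_n\le\beta\sqrt{n'}$, and that $C_KM_K^2=o(n)$. This is possible because $B_n=o(\sqrt n)$. For the finitely many $n$ at which no $K$ is admissible, use independent noise.

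\emph{Step 5: convergence.} Fix $P\in\mathcal P$, an index $j$ and $\tau>0$. By Step 2 there is $g\in\mathcal D$ with $\|\ell^g-\ell_j\|\le\tau$. Then $\Delta(Z_{L,j},S_L^g)\le\tau+o_P(1)$. The definition of $\hat g_j$ and the triangle inequality give
$$\kappa\big(\|\ell^{\hat g_j}-\ell^g\|\big)\le2\tau+o_P(1).$$
As $\tau$ is arbitrary, $\|\ell^{\hat g_j}-\ell_j\|\to0$ in probability.

Conditioning on the observations set aside now shows that $S_j-Z_{n,j}\to0$. Also, each fixed upper left block of $V$ that corresponds to existing $\Lambda_j$ tends to the identity. Since $A$ is triangular, $Z_j-Z_{n,j}\to0$. By Step 1, the probability that $|\tilde Z|\ge M_K$ or $\tilde Z_1\ge\rho_K$ tends to zero. Proposition \ref{U}(ii) therefore gives $\tilde Z_{n,j}-Z_{n,j}\to0$, and (i) is proved.

Under a law as in (ii), some $g^k$ has non-zero expectation. Then, with probability tending to one, $|S|\ge c\sqrt n$ and $|Z|^2\ge c^2n/C_K$, which is much larger than $M_K^2$. Proposition \ref{U}(ii) gives $|\tilde Z|\ge M_K$, so that $\tilde Z_{n,1}\ge\rho_K$. By Proposition \ref{U}(iii), $\tilde w_n(t_1)$ is almost surely a fixed non-zero multiple of $\tilde Z_{n,1}$. This proves (ii).

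\medskip
The converse rests on the following lemma, which shows that exact tests can use nothing but relations. Its proof is at the end of the section.

\begin{lemma}\label{rel}
Fix the covariates. Let $\psi$ be a bounded Borel function on $[-B_n,B_n]^n$ with $E\psi(Y)=0$ throughout $H_n$. Let $\nu_i$ be probability measures on $[-B_n,B_n]$ with means $\mu_i$. Let $\lambda_i$ be finite signed measures there with total mass $0$ and first moment $1$. Then
$$R(y)=\int\psi\ d\bigotimes_{i=1}^n\big(\nu_i+(y_i-\mu_i)\lambda_i\big)$$
is a relation, and $R(\mu)=\int\psi\,d\bigotimes\nu_i$.
\end{lemma}

To prove (iii), let $\psi$ be the expectation of $\sin\tilde w_n(t)$ over the randomisation. It has expectation zero under $H_n$. Let $\nu_i$ be the conditional law of $Y_i$ under $P$, and let $\lambda_i$ have density $\epsilon_i/\sigma^2(X_i)$ with respect to $\nu_i$. The derivative $\partial_iR$ at the true means is the conditional expectation of $\psi\epsilon_i/\sigma^2(X_i)$ given the covariates. Hence for $\phi\in\T_\theta$, by \eqref{tang},
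$$E\Big[\sin\tilde w_n(t)\cdot\frac1{\sqrt n}\sum_i\frac{\phi(X_i)\epsilon_i}{\sigma^2(X_i)}\Big]=0 .$$
The second factor is bounded in $L_2$. By b) and \eqref{lin}, it is jointly asymptotically normal with $\tilde w_n(t)$, with covariance $\int h_t\phi\,dF$. The left side thus tends to $e^{-v/2}\int h_t\phi\,dF$, where $v=Ew^2(t)$. So $h_t\perp\T_\theta$.

Now choose $t$ with $v>0$, and put $\phi=\operatorname{sign}h_t$. Let $Q_n$ be the law of a sample whose pairs have density $1+n^{-1/2}\phi(X)\epsilon/\sigma^2(X)$ with respect to $P$. By b) and Le Cam's third lemma, $\tilde w_n(t)$ converges under $Q_n$ to the law $N(a,v)$, with $a=\int|h_t|\,dF>0$.

Suppose that $B_n\ge c\sqrt n$ along a subsequence. The conditional means under $Q_n$ are $m_\theta+\phi/\sqrt n$. They can be returned to $m_\theta$ by mixing each conditional law with an atom at an endpoint, of weight at most $C/n$. The resulting distribution belongs to $H_n$ and dominates $(1-C/n)^nQ_n$. In the limit, $N(0,v)\ge e^{-C}N(a,v)$ as measures, which is false. \hfill$\square$

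\medskip
{\bf Proof of Lemma \ref{rel}.} Clearly $R$ is multi-affine and has the stated value at $\mu$. At $y=m_\theta(x)$ each factor is a signed measure $\nu$ of mass 1, whose mean $y_i$ lies strictly inside the interval. Add atoms at the two endpoints to the negative part of $\nu$ so as to obtain $c\nu'$, where $\nu'$ is a probability measure with mean $y_i$. Then $\nu''=(\nu+c\nu')/(1+c)$ is also a probability measure with mean $y_i$, and $\nu=(1+c)\nu''-c\nu'$. Expanding the product expresses $R(y)$ as a linear combination of expectations of $\psi$ under $H_n$. \hfill$\square$

\section{The case of rational models}\label{sR}

It remains to compute $\T_\theta$. In this section $\Theta$ is open and connected, and $m_\theta(x)$ is real analytic in $\theta$. Say that the model is \emph{rational in $D$ functions} if there are analytic functions $a_1,\dots,a_D$ on $\Theta$ such that, for each $x$, the function $\theta\mapsto m_\theta(x)$ is a ratio of two polynomials in them. The denominator must not vanish identically. The degrees may depend on $x$.

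Call $\theta$ \emph{regular} if the coordinates of $\dot m_\theta$ belong to $L_2(F)$ and are linearly independent there. The law $F$ is arbitrary.

\begin{thm}\label{class}
(i) Let $m_\theta=(p_0+\theta^Tp)/(q_0+\theta^Tq)$, where $p_0,q_0$ are scalar and $p,q$ are vector functions of $x$, and the denominator does not vanish. Then $\T_\theta$ is spanned by the coordinates of $\dot m_\theta$ at every regular $\theta$.

(ii) If the model is rational in $D$ functions, then $\dim\T_\theta\le D$ for Lebesgue almost all $\theta$. If $D=d$, then $\T_\theta$ is spanned by the coordinates of $\dot m_\theta$ at almost every regular $\theta$.

(iii) Let $\mathcal X$ be open and connected, and let $m$ be jointly analytic in $(\theta,x)$. Suppose that the model is not rational in finitely many functions. Then, for every $n$ and Lebesgue almost all covariates, every exactly distribution free statistic is pure noise: its distribution given responses in $[-B_n,B_n]^n$ does not depend on them.
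\end{thm}

For (i), use the relation
$$R(y)=\det\big[\,y_iq_0(x_i)-p_0(x_i),\ \ y_iq(x_i)^T-p(x_i)^T\,\big]_{i=1}^{d+1}.$$
Add to the first column the combination of the other columns with coefficients $\theta$. Its entries become $(q_0+\theta^Tq)(x_i)\,(y_i-m_\theta(x_i))$. Since $m_\theta q-p=-(q_0+\theta^Tq)\dot m_\theta$, condition \eqref{tang} for this relation reads
$$\det\big[\,\phi(x_i),\ \dot m_\theta(x_i)^T\,\big]_{i=1}^{d+1}=0\quad\text{almost surely.}$$
Hence $\phi$ is a linear combination of the coordinates of $\dot m_\theta$.

To prove (ii), let $X_1,X_2,\dots$ be i.i.d.\ with law $F$, and let $u_i$ denote the analytic function $\theta\mapsto m_\theta(X_i)$. All sets below are defined by ranks of measurable matrices, and so are measurable. Say that a function $u$ is \emph{reproduced} by $u_1,\dots,u_r$ if
$$R_1(u_1,\dots,u_r)\,u=R_0(u_1,\dots,u_r)$$
for some multi-affine $R_0,R_1$ with $R_1(u_1,\dots,u_r)\not\equiv0$.

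We claim that for $F$-almost every $x$ there is an $r$ such that $m_\cdot(x)$ is reproduced by $u_1,\dots,u_r$ with positive probability. If not, the claim fails on a set $E$ with $F(E)>0$ on which the degrees of the numerators and denominators are at most some $k$.

Take $r$ points of $E$. After multiplication by the product of the $r$ denominators, the $2^r$ products $\prod_{i\in s}u_i$ are polynomials in $a_1,\dots,a_D$ of degree at most $kr$. They span a space of dimension at most $(kr+1)^D$, which is less than $2^r$ for large $r$. So there is a non-zero relation.

Choose one which depends on as few variables as possible, and write it as $R_1y_i-R_0$, where $y_i$ is one of these variables. Then $R_1$ is non-zero and has fewer variables, so it is not a relation. Thus, whenever $X_1,\dots,X_r\in E$, some $u_i$ is reproduced by the others. This event has positive probability, which contradicts the definition of $E$.

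By the claim and independence, almost surely each $u_i$ is reproduced by infinitely many disjoint blocks of later terms. Fix such a sequence. The functions $u_1,\dots,u_{D+1}$ lie in a field of transcendence degree at most $D$. So $\Pi(u_1,\dots,u_{D+1})\equiv0$ for some non-zero polynomial $\Pi$. Choose $\Pi$ of the least degree, say $k$. Then $\nabla\Pi(u_1,\dots,u_{D+1})\not\equiv0$.

The polynomial $\Pi$ need not be multi-affine, and we correct this as follows. For $i\le D+1$ and $l\le k$, choose pairwise disjoint blocks of indices beyond $D+1$ which reproduce $u_i$. Let $f_{il}=R_0^{il}/R_1^{il}$ be the corresponding functions of the variables $y$ in these blocks. Replace each power $y_i^j$ in $\Pi$ by $f_{i1}\cdots f_{ij}$, and multiply by the product of all $R_1^{il}$. The result is multi-affine, and it is a relation.

Outside a null set of $\theta$, neither $\nabla\Pi$ nor any $R_1^{il}$ vanishes at the point $(u_i(\theta))_i$. At such a point the differentials of relations form a linear space which contains all $dy_i-df_{il}$. Modulo these, the differential of the relation just constructed is a non-zero multiple of $d\Pi$. Hence some relation has a non-zero differential which involves only $y_1,\dots,y_{D+1}$.

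By Fubini's theorem, for almost every $\theta$ this holds almost surely. For such a $\theta$ and any $\phi_1,\dots,\phi_{D+1}\in\T_\theta$, condition \eqref{tang} gives $\det[\phi_j(X_i)]_{i,j\le D+1}=0$ almost surely. So the $\phi_j$ are linearly dependent. This proves the first statement of (ii). The second follows because $\T_\theta$ contains the coordinates of $\dot m_\theta$.

To prove (iii), suppose that for some $r$ non-zero relations exist on a set of positive Lebesgue measure in $\mathcal X^r$. Take the least such $r$. Consider the Gram determinant of the $2^r$ functions $\prod_{i\in s}m_\theta(x_i)$, with respect to Lebesgue measure on a closed ball in $\Theta$. It is analytic in $x$ and vanishes exactly where a non-zero relation exists. Hence it vanishes identically.

Choose $x_1,\dots,x_{r-1}$ at which there is no non-zero relation, and put $a_i(\theta)=m_\theta(x_i)$. For every $x$ there is a non-zero relation $R_1(a)m_\cdot(x)=R_0(a)$. Here $R_1(a)\not\equiv0$, since otherwise both $R_1$ and $R_0$ would be relations at $x_1,\dots,x_{r-1}$. So the model is rational in $a_1,\dots,a_{r-1}$, contrary to assumption.

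Thus for almost all covariates the only relation is zero. Given an exactly distribution free statistic and a measurable set, let $\psi(y)$ be the conditional probability that the statistic falls in the set, minus its probability under $H_n$. Lemma \ref{rel}, with $\nu_i$ concentrated at $y_i$, gives $\psi(y)=0$. \hfill$\square$

\medskip
Theorems \ref{main} and \ref{class} together give the answer to our question. Let $B_n=o(\sqrt n)$, and let $w_n$ be any process as in Section \ref{sG} with $h_t\perp\dot m_\theta$. For linear and Michaelis--Menten regression, $w_n$ has an exact version at all regular $\theta$. For every model rational in $\theta$, it has one for which b) holds at almost all regular $\theta$. Property a) holds at all $\theta$ in both cases.

The exceptional set in (ii) can be non-empty. For $m_\theta(x)=(\theta^2-1)(1+\theta x)$ with $0<\theta<2$, every relation also holds at all real $\theta$. Since $m_1=m_{-1}$, the space $\T_1$ contains both $1+x$ and $1-x$. Transcendence can also cost a direction. The model $\theta+e^\theta x$ has the same relations as the family of all straight lines.

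The dependence on the covariates can be abrupt. Consider the exponential model $e^{\theta^Tx}$, or the logistic model $e^{\theta^Tx}/(1+e^{\theta^Tx})$. If the covariates are integers, or are recorded to a fixed number of decimals, these models are rational in $d$ exponentials, and (ii) applies. On the other hand, clearing denominators turns a relation into a linear dependence between the functions $\exp(\theta^T\sum_{i\in s}x_i)$. There is none when the subset sums are distinct, as they are almost surely for continuous covariates. The conclusion of (iii) then holds.

\section{On power considerations}\label{sP}

Property b) carries over to all contiguous alternatives. Suppose a test is based on a functional of $w_n$ which is continuous in the uniform norm and has a continuous null limit distribution. Using $\tilde w_n$ instead gives a test of exact size with the same local power. In particular, the exact version keeps the sensitivity to all local alternatives that is required in \cite{K}.

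This applies to single statistics too. The hypothesis that one coefficient of a linear regression is zero is itself a linear regression. So the heteroscedasticity-robust $t$-statistic has an exactly standard normal version under $H_n$, with the same local power.

For fixed alternatives, Theorem \ref{main}(ii) cannot be improved. If independent responses in $[-B_n,B_n]$ have means which satisfy all the relations, then by Lemma \ref{rel} every exactly distribution free test has power equal to its size. Against every fixed alternative with $EY^4<\infty$ that violates a relation, the Kolmogorov--Smirnov test based on $\tilde w_n$ is consistent.

One might hope to remove the bound on the responses by returning to the identically distributed errors of \cite{K}. The next proposition shows that this fails already for the example of Section 1, with any distinct positive covariates.

\begin{prop}\label{iid}
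Let $\Theta$ be open and let each $m_\theta(x_i)$ be rational in $\theta$. Suppose that the vectors $m_\theta=(m_\theta(x_i))_{i=1}^n$ do not lie in an affine hyperplane of $\R^n$. If $\psi$ is bounded and $E\psi(m_\theta+\epsilon)=0$ for all $\theta$ and all i.i.d.\ errors with mean zero and finite variance, then $\psi=0$ almost everywhere.
\end{prop}

Indeed, every finitely supported law is a limit in total variation of centred ones. So the identity holds for errors with law $\sum_jp_j\delta_{y_j}$. Taking the coefficient of $p_1\cdots p_n$ gives
\begin{equation}\label{perm}
\sum_\pi\psi(m_\theta+\pi y)=0\quad\text{for all }y\in\R^n,
\end{equation}
where $\pi$ runs over the permutations of coordinates.

Suppose that the spectrum of $\psi$, that is, the support of its Fourier transform, is not empty. Choose in it a point $\xi_0$ with the largest number of distinct coordinates. Let $\mathcal G$ be the group of permutations which fix $\xi_0$, and let $E$ be the subspace fixed by $\mathcal G$. Near $\xi_0$, the spectrum of every $\psi\circ\pi$ lies in $E$.

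Multiply the Fourier transform of $\psi\circ\pi$ by a smooth bump which is radial about $\xi_0$, equals 1 near $\xi_0$ and has small support. Call the resulting function $\psi_\pi$. It is bounded and has spectrum in $E$, so it is constant along $E^\perp$. Hence it is invariant under $\mathcal G$ and depends only on the coset $\pi\mathcal G$. Taking Fourier transforms on $E$, we get from \eqref{perm}
$$\sum_{\pi\mathcal G}e^{i\langle m_\theta,\pi\xi\rangle}\,\hat\psi_\pi(\xi)=0\quad\text{for all }\theta .$$

At $\xi=\xi_0$ the exponents are rational functions of $\theta$ with non-constant differences. The exponentials of such functions are linearly independent. To see this, restrict them to a generic line and differentiate a shortest linear dependence with rational coefficients. This would make the exponential of a non-constant rational function rational, which is impossible.

We can therefore choose as many values of $\theta$ as there are cosets so that the matrix of exponentials is invertible at $\xi_0$, and hence near $\xi_0$. For a bump of small enough support, all $\psi_\pi$ vanish. This contradicts the choice of $\xi_0$. \hfill$\square$

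\medskip
These results decide what is possible; they do not yet give a convenient procedure. The construction uses auxiliary randomisation, whose effect vanishes under $\mathcal P$ by b). The number of parameters is fixed, and we have given no rate of convergence in b). For the models of Theorem \ref{class}(i) the kernels are explicit determinants, and these models seem the natural place to look for a practical form of the method.

\end{document}
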